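# Nearly tight inapproximability of robust flows with adaptive mitigation under randomized Almost-ETH

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C35, 90C47, 68Q17, 68W25

**Keywords:** Adjustable robust optimization, Network flows, Hardness of approximation, Multiplicity codes

## Abstract

In the robust flow model of Ackermann, Diessel and Krumke, up to $\Gamma$ suppliers of a bipartite network fail, and the others use their spare capacity to mitigate the loss. These authors proved that computing the worst-case unmitigated shortage is strongly NP-hard, even with unbounded supplier capacities. We determine how well this quantity can be approximated, assuming the randomized Almost-ETH: for no $\beta<1$ can a randomized algorithm decide 3-SAT with $N$ clauses in time $O(2^{N^\beta})$.

For networks with $n$ nodes and unbounded supplier capacities, the ratio $O(n/\log n)$ is achievable in polynomial time. Under the hypothesis, the ratio $n/(\log n)^{1+\varepsilon}$ is not achievable for any $\varepsilon>0$, even with unit demands and arc capacities in $\{0,1\}$. We also obtain a nearly tight trade-off between running time and ratio. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude the ratio $n^{1-\varepsilon}$ for arc capacities in $\{0,1,2\}$, and every finite ratio when supplier capacities may be finite.

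## 1. Introduction

A supply plan should be judged by the damage that remains after the best possible reaction to a failure. Ackermann et al. (2021) formalized this idea as an adjustable robust flow problem. A nominal flow is chosen, up to $\Gamma$ suppliers fail, and a mitigation flow is sent through the residual network. Their main complexity result (their Theorem 1) states that evaluating the worst-case shortage of a given flow is strongly NP-hard, even if only the arcs have capacities.

This result does not exclude a good estimate of the shortage, which would often be enough. We show that, under a complexity hypothesis, such estimates cannot be computed efficiently. In the setting of their theorem it is essentially optimal to split the demand nodes into groups of logarithmic size and to examine each group by exhaustive search.

### 1.1. Previous work

Adjustable robust optimization was introduced by Ben-Tal et al. (2004). Finding the worst scenario is an interdiction problem. Chestnut and Zenklusen (2017) relate the approximability of network flow interdiction to Densest $k$-Subgraph. Their objective is the remaining flow, whereas ours is the lost demand. For the model considered here we know of no hardness result beyond those of Ackermann et al. (2021).

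With unit demands and capacities in $\{0,1\}$, the evaluation problem has been studied under other names. It is Densest $k$-Subhypergraph with hyperedges of unbounded size (Chlamtáč et al., 2018), and it is the CriticalSet problem of Piccolo and Tagarelli (2026). After complementation it is Maximum $k$-Subset Intersection. The closest lower bounds for these problems are the following.

- Xavier (2012) excludes the ratio $n^{\varepsilon}$ for some $\varepsilon>0$, assuming that SAT has no randomized subexponential algorithms.
- Manurangsi (2018) excludes the ratio $n^{1-\varepsilon}$ for Maximum Edge Biclique, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This transfers to Maximum $k$-Subset Intersection by trying all $k$.
- Lin (2018) and Manurangsi et al. (2021) give lower bounds for algorithms parameterized by $k$. The latter use a strong planted clique hypothesis.
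- For Densest $k$-Subgraph, recent work of Manurangsi excludes the ratio $2^{(\log n)^{1-\varepsilon}}$ under the deterministic form of our hypothesis; see Brunner et al. (2026, Section 5).

None of these bounds comes within a polylogarithmic factor of $n$.

We do not assume the Exponential Time Hypothesis, since subexponential algorithms for 3-SAT were reported in 2026. We use the randomized form of the weaker assumption known as Almost-ETH, Weak ETH or the Satisfiability Hypothesis. Brunner et al. (2026) and Molter (2026) discuss this development.

### 1.2. Our contribution

Let $n$ be the number of nodes and $m$ the number of demand nodes. For unbounded supplier capacities we prove the following.

- Under the randomized Almost-ETH, no polynomial-time algorithm has ratio $n/(\log n)^{1+\varepsilon}$ (Theorem 1). The ratio $O(n/\log n)$ is achievable (Theorem 4), so the exponent of the logarithm is optimal.
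- An integer ratio $\rho$ is achievable in time $2^{m/\rho}n^{O(1)}$. Under the same hypothesis, the exponent cannot be lowered to $(m/\rho)^{1-\varepsilon}$ for $1\le\rho\le m/(\log m)^{1+\varepsilon}$ (Theorems 1 and 4).
- The ratio $n^{1-\varepsilon}$ is NP-hard to achieve (Theorem 2). This strengthens the theorem of Ackermann et al. (2021) without an additional hypothesis.

With finite supplier capacities, it is coNP-hard to decide whether the shortage is zero. Under the randomized Almost-ETH, one cannot even distinguish zero shortage from the loss of 99% of the demand in time $2^{m^{1-\varepsilon}}n^{O(1)}$ (Theorem 3).

For comparison, Maximum Clique has an $O(n(\log\log n)^2/(\log n)^3)$-approximation (Feige, 2004). Under our hypothesis, the evaluation problem is therefore harder to approximate than the problem from which its NP-hardness was first derived.

The proof of Theorem 1 uses several known ideas. Representing partial assignments by vertices and relying on their collisions goes back to Aaronson et al. (2014) and Manurangsi (2017). We use the list recovery argument for multiplicity codes of Kopparty (2015) and Kalev and Ta-Shma (2022), and the container method of Kleitman and Winston (1982). Random filtering of witnesses is in the spirit of Valiant and Vazirani (1986). Amplifying a gap through a bipartite graph with small common neighbourhoods appears in Zuckerman (1996) and Lin (2018).

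Two ingredients are, to our knowledge, new. One is a bivariate code whose restriction to every line in many prescribed directions is a subcode of a univariate multiplicity code (Section 3.2). The other is the use of random marks to confine all suppliers to a few small sets (Section 3.3).

Section 2 recalls the model. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 discusses consequences and open questions.

## 2. The model

We use the model of Ackermann et al. (2021) with the $\Gamma$-robust scenario set. There are suppliers $s\in S$ with capacities $C_s\in[0,\infty]$, demand nodes $d\in D$ with demands $b_d\ge0$, and arc capacities $c_{s,d}\ge0$. We write $m=|D|$ and $n=|S|+|D|$. A set in an argument denotes summation, as in $c(s,T)=\sum_{d\in T}c_{s,d}$. Logarithms have base 2.

A *nominal flow* $f$ satisfies $0\le f\le c$, $f(s,D)\le C_s$ and $f(S,d)=b_d$. A *scenario* is a set $F\subseteq S$ of at most $\Gamma$ failing suppliers, where $\Gamma\le|S|$. A *mitigation* is a flow $f'\ge0$ from the suppliers outside $F$ with
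$$f'_{s,d}\le c_{s,d}-f_{s,d},\qquad f'(s,D)\le C_s-f(s,D),\qquad f'(S\setminus F,d)\le f(F,d).$$
The *unmitigated shortage* $\sigma(F,f)$ is $f(F,D)$ minus the largest value of a mitigation.

**Definition 1** (Evaluation Problem). Given a network, $\Gamma$ and a nominal flow $f$, compute
$$U(f):=\max_{|F|\le\Gamma}\sigma(F,f).$$
The *Robust Flow Problem* asks for $\min_f U(f)$.

The robustness value of Ackermann et al. (2021) is $-U(f)$. An algorithm has *ratio* $\rho$ if it returns a number between $U(f)/\rho$ and $U(f)$. A randomized algorithm must do so with probability at least $2/3$.

**Lemma 1** (Cut formula). *Let $w_s(T):=\min\{c(s,T),\,C_s-f(s,D\setminus T)\}$. Then*
$$\sigma(F,f)=\max_{T\subseteq D}\Big(b(T)-\sum_{s\notin F}w_s(T)\Big).\tag{1}$$

**Proof.** Add a source before the surviving suppliers and a sink after the demand nodes, so that mitigation becomes a maximum flow problem. The cheapest cut with exactly the demand nodes $T$ on the sink side has capacity
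$$f(F,D\setminus T)+\sum_{s\notin F}\big(w_s(T)-f(s,T)\big).$$
Subtract this from $f(F,D)$ and use $f(S,T)=b(T)$. □

If all supplier capacities are unbounded, then (1) becomes
$$\sigma(F,f)=\sum_{d\in D}\big(b_d-c(S\setminus F,d)\big)^+.\tag{2}$$
As Ackermann et al. (2021) observed, this does not depend on $f$. We then write $U$ for $U(f)$.

**Definition 2** (Unit instance). An instance is a *unit instance* if $C_s=\infty$, $b_d=1$ and $c_{s,d}\in\{0,1\}$ for all $s$ and $d$.

In a unit instance, the shortage is the number of demand nodes without a surviving neighbour.

## 3. Hardness

**Hypothesis 1** (Randomized Almost-ETH). For no $\beta<1$ does a bounded-error randomized algorithm decide the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{N^\beta})$.

**Theorem 1** (Inapproximability of the Evaluation Problem). *Assume Hypothesis 1 and let $0<\varepsilon<1$. The following statements hold even for unit instances.*

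*(a) No randomized polynomial-time algorithm has ratio $n/(\log n)^{1+\varepsilon}$.*

*(b) Let $\rho$ be a nondecreasing, polynomial-time computable function with positive integer values, such that $\rho(m)\le m/(\log m)^{1+\varepsilon}$ for all large $m$. No randomized algorithm has ratio $\rho(m)$ and running time $2^{(m/\rho(m))^{1-\varepsilon}}n^{O(1)}$.*

We start from the PCP theorem of Dinur (2007), combined with the occurrence reduction of Papadimitriou and Yannakakis (1991). It provides a constant $\gamma_0>0$ and a polynomial-time transformation of 3-CNF formulas with $N_0$ clauses into 3-CNF formulas with $N\le N_0(\log N_0)^{O(1)}$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\gamma_0N$ clauses of the output. We call the outputs *gap formulas*.

Theorem 1 follows from the next reduction, which needs no hypothesis.

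**Proposition 1** (Reduction). *Fix rational numbers $0<\delta<1$ and $0<\alpha\le10^{-4}$. For sufficiently large $N$, put $q=\lfloor N^\alpha\rfloor$ and $\tau=Nq^{63}$. Given a gap formula with $N$ clauses and a positive integer $m\le2^N$, a randomized algorithm constructs in time $O(m2^{N/q})$ a unit instance with $|D|=m$ and $|S|\le2^{N/q}$ such that:*

*(i) if the formula is satisfiable, then $U\ge(1-\delta)m$ with probability at least $2^{-N/q-1}$;*

*(ii) if it is unsatisfiable, then $U\ge\tau$ with probability at most $2^{1-N}$.*

The plan is as follows. Each supplier will own a set of *tokens*, which describes a small part of an encoded assignment. If the formula is satisfiable, some $k$ suppliers together own very few tokens, with the probability needed for (i). If it is unsatisfiable, then with high probability any $k$ suppliers own more than $N^2$ tokens. Each demand node picks random tokens and is joined to their owners, which turns this difference into a difference in shortage.

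Throughout the proof, $N$ is sufficiently large in terms of $\alpha$ and $\delta$. Choose a prime $p$ with $2q^{31}\le p\le4q^{31}$ and set
$$h=q^{28},\qquad r=q^{23},\qquad \kappa=62,\qquad v=p^2\le16q^{62},\qquad k=\binom{q^3p}{r}.$$
We have not optimized the exponents.

### 3.1. The formula as an array

Let $H=\{0,\dots,h-1\}\subseteq\mathbb F_p$. Split the variables evenly into $h$ *columns*, indexed by $H$. Each column contains $O(N/h)$ occurrences of variables. The *type* of a clause is the list of the columns of its variables, so there are $O(h^3)$ types. Distribute the clauses of each type evenly over $h$ *rows*, also indexed by $H$.

An occurrence belongs to the cell $(i,j)$ given by the row of its clause and the column of its variable. A cell receives at most a $1/h$ share of the occurrences in its column, plus at most three for each type. Since $h^5\le N$, every cell has at most $\ell$ occurrences, for some $\ell=O(N/h^2)$.

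A vector in $\mathbb F_p^\ell$ placed in a cell gives a value to each occurrence in that cell. Unused coordinates are ignored. We define two tests.

- A filling of the cells of row $i$ *passes* if all its occurrences have values in $\{0,1\}$ and these values satisfy the clauses of the row.
- A filling of column $j$ *passes* if all its occurrences have values in $\{0,1\}$ and occurrences of the same variable have equal values.

**Lemma 2** (Soundness of the array). *There is a constant $\gamma>0$ with the following property. Suppose that the formula is unsatisfiable, and that some rows and columns have passing fillings which agree in their common cells. Then at least $\gamma h$ of the $2h$ rows and columns have no filling.*

**Proof.** Read an assignment from the filled columns and extend it arbitrarily. A violated clause lies in an unfilled row or has a variable in an unfilled column. Each row or column accounts for at most $h\ell=O(N/h)$ clauses, and at least $\gamma_0N$ clauses are violated. □

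### 3.2. Tokens and traces

Fix a set $\Theta$ of $q^3$ pairwise non-parallel nonzero vectors of $\mathbb F_p^2$, including $(1,0)$ and $(0,1)$. A *line* always means an affine line with direction in $\Theta$. There are $q^3p$ lines, and each point lies on $q^3$ of them.

For $t\in\Theta$ let $\partial_t=t_1\partial_x+t_2\partial_y$. For $e\in\{0,\dots,\kappa\}^\Theta$ let $\partial^e=\prod_{t\in\Theta}\partial_t^{e_t}$. Let $\mathcal P$ be the space of bivariate polynomials of total degree at most $2h$ with coefficients in $\mathbb F_p^\ell$. For $\Phi\in\mathcal P$ and $z\in\mathbb F_p^2$, define the *label*
$$\Phi[z]:=\big(\partial^e\Phi(z)\big)_{e\in\{0,\dots,\kappa\}^\Theta}.$$

**Definition 3** (Tokens, traces and bundles).

- A *token* at $z$ is a pair $(z,\Phi[z])$ with $\Phi\in\mathcal P$. The set of all tokens is $V$.
- A *trace* on a line $\lambda$ is a set $\{(z,\Phi[z]):z\in\lambda\}$ with $\Phi\in\mathcal P$.
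- The *test lines* are $\{x=i\}$ and $\{y=j\}$ for $i,j\in H$. A trace on a test line fills the corresponding row or column with the values $\Phi(i,j)$. It is *admissible* if this filling passes. Traces on other lines are always admissible.
- Two traces *conflict* if they contain different tokens at the same point.
- A *bundle* is a set of $r$ admissible traces, no two of which conflict. Its *support* is the union of these traces.

The operators $\partial^e$ have order at most $\kappa q^3$. A label is thus determined by at most $(\kappa q^3+1)^2$ Taylor coefficients, and
$$\log|V|=O(\ell q^6\log q)\le N/q^{49}.\tag{3}$$
In affine coordinates $(x',y')$ with $\lambda=\{y'=0\}$, the trace of $\Phi$ on $\lambda$ depends only on $\Phi$ modulo $(y')^{\kappa q^3+1}$. Each line therefore has at most $p^{\ell(\kappa q^3+1)(2h+1)}$ traces. Hence the number of sets of $r$ traces is at most
$$2^{O(r\ell q^3h\log q)}=2^{O(N\log q/q^2)}.\tag{4}$$

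The product form of the operators $\partial^e$ is essential for the next lemma. In every direction of $\Theta$, a label consists of the value of one univariate polynomial and its first $\kappa$ derivatives. The set of all partial derivatives up to a fixed order would not have this property.

**Lemma 3** (Few traces in a small set).

*(a) Two distinct traces on the same line share at most $2h$ tokens.*

*(b) Let $W\subseteq V$ with $|W|\le qv$. Suppose that some lines $\lambda$ have pairwise disjoint subsets $X_\lambda\subseteq\lambda$ with $|X_\lambda|\ge p/2$. Then at most $4q^2p$ traces on these lines are contained in $W$.*

**Proof.** Write a line as $\lambda=\{z_0+ut:u\in\mathbb F_p\}$ with $t\in\Theta$, and put
$$g(u):=\big(\partial^e\Phi(z_0+ut)\big)_{e:\,e_t=0}.$$
This vector-valued polynomial has degree at most $2h<p$. Up to the order of its coordinates,
$$\Phi[z_0+ut]=\big(g(u),g'(u),\dots,g^{(\kappa)}(u)\big).$$
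Distinct traces on $\lambda$ have distinct polynomials $g$, which gives (a).

For (b), identify the range of $g$, as an $\mathbb F_p$-vector space, with an extension field of $\mathbb F_p$. This identification respects differentiation and evaluation at points of $\mathbb F_p$. Let $W_\lambda$ consist of the tokens of $W$ at points of $X_\lambda$. We have
$$|W_\lambda|\le16q^{63}<\binom{q+\kappa+2}{\kappa+2}\qquad\text{and}\qquad |X_\lambda|\ge p/2\ge4qh.$$
By Lemma A.1 in the appendix, $W$ contains at most $4q|W_\lambda|/p$ traces on $\lambda$. The sets $W_\lambda$ are disjoint, so the total is at most $4q|W|/p\le4q^2p$. □

A satisfying assignment will give $v$ tokens that contain the supports of $k$ bundles. For an unsatisfiable formula, even $qv$ tokens contain far fewer.

**Lemma 4** (Few bundles in a small set). *Suppose that the formula is unsatisfiable, and let $W\subseteq V$ with $|W|\le qv$. At most $k\exp(-\gamma q^6/1000)$ bundles have their support in $W$.*

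**Proof.** Let $\mathcal A_0$ be the set of admissible traces contained in $W$. Applying Lemma 3(b) to each of the $q^3$ parallel classes gives $|\mathcal A_0|\le4q^5p$.

*Step 1: containers.* Fix an order on $\mathcal A_0$ and let $\mathcal B\subseteq\mathcal A_0$ be a bundle. Start with $\mathcal A=\mathcal A_0$ and $\mathcal I=\emptyset$. While some member of $\mathcal A$ conflicts with at least $p$ members of $\mathcal A$, take the first such trace $R$ and proceed as follows.

- If $R\notin\mathcal B$, delete $R$ from $\mathcal A$.
- If $R\in\mathcal B$, move $R$ from $\mathcal A$ to $\mathcal I$, and delete from $\mathcal A$ all traces that conflict with $R$.

At the end, $|\mathcal I|\le4q^5$ and $\mathcal B\setminus\mathcal I\subseteq\mathcal A$. Every member of $\mathcal A$ conflicts with fewer than $p$ others. The procedure can be replayed from the final set $\mathcal I$ alone, so there are $\exp(O(q^5\log q))$ possible final pairs $(\mathcal I,\mathcal A)$.

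Fix such a pair and put $r'=r-|\mathcal I|$. Then $r/2\le r'\le r$ and $\binom{q^3p}{r'}\le k$. We count the conflict-free $r'$-subsets of $\mathcal A$.

*Step 2: $\mathcal A$ uses at most $4p$ lines.* Split these lines into eight groups of at most $(p+1)/2$ lines. Two lines share at most one point. Each line therefore has at least $p/2$ points that lie on no other line of its group. Lemma 3(b) gives
$$|\mathcal A|\le32q^2p\le q^3p/2.$$
Thus $\mathcal A$ has at most $2^{-r'}\binom{q^3p}{r'}\le2^{-r/2}k$ subsets of size $r'$.

*Step 3: $\mathcal A$ uses more than $4p$ lines.* We first show that $\mathcal A$ has at most one trace on each line. Suppose that $R\ne R'$ in $\mathcal A$ both lie on $\lambda$. The parallel class of $\lambda$ has $p$ lines. By Lemma 3(a), at most $2hq^3\le p$ lines pass through a point where $R$ and $R'$ agree. So more than $2p$ lines used by $\mathcal A$ cross $\lambda$ at a point where $R$ and $R'$ differ. A trace on such a line conflicts with $R$ or with $R'$. One of the two then has more than $p$ conflicts in $\mathcal A$, a contradiction.

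Next we define *forbidden sets* of lines. Take a singleton for each test line without a trace in $\mathcal A$. Add a maximal family of disjoint pairs of test lines whose traces conflict. The remaining test lines carry admissible traces without conflicts. By Lemma 2, the forbidden sets cover at least $\gamma h$ lines, so there are at least $\gamma h/2$ of them.

A conflict-free subset of $\mathcal A$ is determined by its set of lines, and this set contains no forbidden set. Let $\xi_j$ be the fraction of all $j$-sets of lines that contain no forbidden set. It is nonincreasing in $j$. Select each line independently with probability
$$\eta=\frac{r'}{2q^3p}\ge\frac1{16q^{11}}.$$
By Markov's inequality, at most $r'$ lines are selected with probability at least $1/2$. Since the forbidden sets are disjoint,
$$\frac{\xi_{r'}}2\le(1-\eta^2)^{\gamma h/2}\le\exp(-\gamma q^6/512).$$
So $\mathcal A$ has at most $2k\exp(-\gamma q^6/512)$ conflict-free $r'$-subsets.

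Multiplying the bounds of Steps 2 and 3 by $\exp(O(q^5\log q))$ proves the lemma. □

### 3.3. Random marks

Lemma 4 treats sets of $qv$ tokens, but we need to treat sets of $N^2$ tokens. We close this gap by discarding most bundles at random. The choices are correlated, so that all bundles of one assignment have a sufficient chance to survive together.

Put $a=64$ and $\theta=\lfloor N/(qv^{a+1})\rfloor$. Since $qv^{a+1}=O(q^{4031})$, we have $\theta\ge\sqrt N$. Mark every tuple in $V^{a+1}$ independently with probability $2^{-\theta}$. Tuples are ordered and may have repeated entries. A set $M\subseteq V$ is *marked* if all tuples in $M^{a+1}$ are marked. A fixed set of $v$ tokens is marked with probability at least $2^{-N/q}$.

**Lemma 5** (Covering the marked sets). *With probability at least $1-2^{-N}$, the following holds. For every $W\subseteq V$ with $|W|\le N^2$ there are at most $N^{130}$ sets, each of at most $qv$ tokens, such that every nonempty marked subset of $W$ is contained in one of them.*

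**Proof.** Let $\mu=(qv)^a$. Then
$$\theta\mu\ge\frac{Nq^{63}}{2v}\ge6N\qquad\text{and}\qquad N^{2(a+1)}\le2^{\theta/2}.$$
Let $1\le w\le N^2$. The probability that some set of $w$ tokens spans at least $\mu w$ marked tuples is at most
$$|V|^w\,(w^{a+1})^{\mu w}\,2^{-\theta\mu w}\le2^{Nw-\theta\mu w/2}\le2^{-2Nw}.$$
These probabilities sum to at most $2^{-N}$. Assume that none of the events occurs.

Every nonempty subset of $W$ then has an element that is the first entry of fewer than $\mu$ marked tuples within that subset. Removing such elements one at a time, we order $W$ as $y_1,y_2,\dots$ so that $y_i$ is the first entry of fewer than $\mu$ marked tuples over $W_i:=\{y_i,y_{i+1},\dots\}$.

Consider a tuple $u$ over $W_i$ that starts with $y_i$ and has length $j\le a+1$. Call $u$ *light* if it is a prefix of fewer than $(qv)^{a+1-j}$ marked tuples in $W_i^{a+1}$. The tuple $(y_i)$ is light, and a marked tuple of length $a+1$ is not. For a light tuple $u$ of length $j\le a$, put
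$$W(u):=\{y\in W_i:(u,y)\text{ is not light}\}.$$
Counting the extensions of $u$ gives $|W(u)|(qv)^{a-j}<(qv)^{a+1-j}$. Hence $|W(u)|<qv$. There are at most $N^{2(a+1)}=N^{130}$ such sets.

Let $M\subseteq W$ be nonempty and marked, with first element $y_i$. Choose a longest light tuple $u$ over $M$ that starts with $y_i$. Its length is at most $a$, because $M$ is marked. By maximality, $M\subseteq W(u)$. □

### 3.4. The network

**Proof of Proposition 1.** Choose the marks as in Section 3.3. Let $\pi$ be the power of two with $\delta/(4v)<\pi\le\delta/(2v)$. The network consists of the following parts.

- There is an *ordinary* supplier for every bundle whose support is marked.
- There are $m$ demand nodes. Each node $d$ independently picks a set $Y_d\subseteq V$ that contains each token independently with probability $\pi$. It has an arc of capacity 1 from every ordinary supplier whose support meets $Y_d$.
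- There are $k$ *universal* suppliers, with arcs of capacity 1 to all demand nodes. One of them carries the nominal flow.

All other arcs have capacity 0. Let $\Gamma$ be the number of ordinary suppliers, so that every scenario leaves at least $k$ survivors.

Tokens and traces can be enumerated through the coefficients used in (3) and (4). A label has $2^{O(q^3)}\ell$ coordinates, and $\log k=O(q^{23}\log q)$. The bounds on $|S|$ and on the running time therefore follow from (3) and (4).

*(i)* A satisfying assignment fills the array so that all rows and columns pass. Interpolate this filling by a polynomial $\Phi$ of degree less than $h$ in each variable. Then $\Phi\in\mathcal P$. Its $q^3p$ traces are admissible and free of conflicts. They form $k$ bundles with supports in
$$M=\{(z,\Phi[z]):z\in\mathbb F_p^2\}.$$
With probability at least $2^{-N/q}$, the set $M$ is marked and all these bundles are suppliers. Let exactly these $k$ suppliers survive.

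A demand node $d$ can then be served only if $Y_d$ meets $M$. This has probability at most $v\pi\le\delta/2$, independently of the marks. By Markov's inequality, at most $\delta m$ nodes are served with probability at least $1/2$.

*(ii)* Suppose that the conclusion of Lemma 5 holds. By Lemma 4, a set of at most $N^2$ tokens contains the supports of at most
$$N^{130}\,k\exp(-\gamma q^6/1000)<k$$
ordinary suppliers.

Consider a scenario with shortage at least $\tau$. No universal supplier survives, so at least $k$ ordinary suppliers do. Their supports contain more than $N^2$ tokens in total. Hence there are $N^2$ tokens and $\tau$ demand nodes $d$ such that none of these tokens lies in any of these sets $Y_d$.

We have $\pi\tau\ge4N$ and $\pi N^2\ge4N$. The probability that such tokens and nodes exist is therefore at most
$$|V|^{N^2}m^\tau(1-\pi)^{N^2\tau}\le\exp\big(N^3+N\tau-\pi N^2\tau\big)\le\exp(-\pi N^2\tau/2)\le2^{-N}.$$
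Adding the failure probability of Lemma 5 proves (ii). □

**Proof of Theorem 1.** Take $\delta=1/2$ and a positive rational $\alpha\le\min\{\varepsilon/100,10^{-4}\}$. Then $1+63\alpha<(1-\alpha)(1+\varepsilon)$, so
$$\tau=o\big(N^{(1-\alpha)(1+\varepsilon)}\big).\tag{5}$$
Suppose that an algorithm as in (a) or (b) exists. We choose $m\le2^{O(N^{1-\alpha})}$ so that, on the instances of Proposition 1, the algorithm has ratio at most $m/(2\tau)$ and running time $2^{O(N^{1-\alpha})}$.

For (a), let $m=2^{\lceil N/q\rceil}$. Then $m\le n\le2m$, and (5) gives
$$\frac n{(\log n)^{1+\varepsilon}}\le\frac{2m}{N^{(1-\alpha)(1+\varepsilon)}}\le\frac m{2\tau}.$$

For (b), search for the least $m$ with $m/\rho(m)\ge2\tau$. Since $\rho$ is nondecreasing and at least 1,
$$(\log m)^{1+\varepsilon}\le m/\rho(m)<2\tau+1.$$
By (5), both $\log m$ and $(m/\rho(m))^{1-\varepsilon}$ are $O(N^{1-\alpha})$.

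In both cases, a correct estimate is at least $\tau$ if $U\ge m/2$, and less than $\tau$ if $U<\tau$. Taking the median of $O(N)$ runs lowers the error probability to $2^{-N}$. Generate $\lceil2^{N/q+3}\rceil$ independent instances and accept the formula if some estimate is at least $\tau$.

A satisfiable formula is accepted with probability at least $1-\exp(-2)$. An unsatisfiable formula is accepted with probability $o(1)$. The total time is $2^{O(N^{1-\alpha})}$. Since $N\le N_0(\log N_0)^{O(1)}$, this contradicts Hypothesis 1. □

### 3.5. NP-hardness and finite supplier capacities

With a third capacity value, a direct reduction gives a weaker ratio under the weakest assumption. A related use of weights to encode cliques appears in Tan (2008).

**Theorem 2** (NP-hardness of approximation). *For every $\varepsilon>0$, it is NP-hard to approximate $U$ within $n^{1-\varepsilon}$. This holds even with unbounded supplier capacities, arc capacities in $\{0,1,2\}$ and integer demands of at most $n$.*

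**Proof.** Let $G$ be a graph on $\{1,\dots,\nu\}$. Create a supplier $s_i$ and a demand node $d_i$ for each vertex $i$, and add $\nu$ dummy suppliers. Put $\Gamma=\nu$ and $b_{d_i}=\nu$. The arc $(s_j,d_i)$ has capacity 0 if $j=i$, capacity 2 if $ij$ is an edge, and capacity 1 otherwise. The arcs from the dummies have capacity 1 and carry the nominal flow.

By (2), we may assume that exactly $\nu$ suppliers survive. Let $K$ be the set of vertices whose suppliers survive. The shortage at $d_i$ is
$$\big(\mathbf 1[i\in K]-|\{j\in K:ij\text{ is an edge}\}|\big)^+.$$
The total shortage is thus the number of isolated vertices of $G[K]$. Every $K$ is possible after padding with dummies, so $U$ is the independence number of $G$.

Zuckerman (2007) proved that approximating this number within $\nu^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$. The claim follows from $n=3\nu$. □

**Theorem 3** (Finite supplier capacities). *Suppose that supplier capacities may be finite.*

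*(a) Deciding whether $U(f)=0$ is strongly coNP-hard. Hence no deterministic polynomial-time algorithm has a finite ratio unless $\mathrm P=\mathrm{NP}$.*

*(b) Assume Hypothesis 1 and fix $\varepsilon,\delta\in(0,1)$. No randomized algorithm with running time $2^{m^{1-\varepsilon}}n^{O(1)}$ distinguishes $U(f)=0$ from $U(f)\ge(1-\delta)b(D)$.*

**Proof.** Take an instance with unbounded supplier capacities, nominal flow $f$ and worst-case shortage $U$. Let $\tau$ be a positive integer. Add $(\tau+1)\Gamma+1$ backup suppliers. Each has capacity $\tau/(\tau\Gamma+1)$ and an arc of that capacity to every demand node. Extend $f$ by zero, and write $U'$ for the worst-case shortage in the new network.

In every scenario the surviving backups have total capacity at least $\tau$. All backups together have capacity less than $\tau+1$. Lemma 1 gives
$$U'(f)\le(U-\tau)^+,\qquad U'(\tilde f)>U-\tau-1\quad\text{for every nominal flow }\tilde f.\tag{6}$$

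For (a), apply this construction to the instance of Theorem 2. Then $U'(f)=0$ if and only if $G$ has no independent set of size $\tau+1$. After scaling by $\tau\Gamma+1$, all finite data are polynomially bounded integers.

For (b), we may assume that $\delta$ is rational. Choose $\alpha$ as in the proof of Theorem 1. Apply Proposition 1 with $\delta/2$ in place of $\delta$ and with $m=\lceil2(\tau+1)/\delta\rceil$, where $\tau=Nq^{63}$. Then add the backups. By (6), $U<\tau$ implies $U'(f)=0$, and $U\ge(1-\delta/2)m$ implies $U'(f)\ge(1-\delta)m$. By (5), $m^{1-\varepsilon}=O(N^{1-\alpha})$. The repetition argument in the proof of Theorem 1 now contradicts Hypothesis 1. □

**Corollary 1** (Hardness of the Robust Flow Problem). *Theorems 1–3 also hold for the optimal value $\min_fU(f)$, under the same assumptions.*

**Proof.** In Theorems 1 and 2 the shortage does not depend on the flow. In Theorem 3 the lower bound in (6) holds for every flow. □

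## 4. Algorithms

The lower bounds are nearly matched by enumerating subsets of demand nodes. The approximation uses the partitioning technique of Halldórsson (2000).

**Theorem 4** (Evaluation by enumeration). *Up to factors polynomial in the input length, the following running times are achievable deterministically.*

*(a) For arbitrary capacities, $U(f)$ can be computed in time $2^m$.*

*(b) For unbounded supplier capacities and every positive integer $\rho$, a scenario with shortage at least $U/\rho$ can be found in time $2^{m/\rho}$.*

*In particular, for unbounded supplier capacities the ratio $\lceil m/\log n\rceil$ is achievable in polynomial time.*

**Proof.** For a fixed set $T$, the expression in (1) is maximized by letting the $\Gamma$ suppliers with the largest values $w_s(T)$ fail. Trying all $T\subseteq D$ proves (a).

For (b), split $D$ into at most $\rho$ parts of size at most $\lceil m/\rho\rceil$. Try only the sets $T$ that lie within one part, and return the best scenario found. Let $F^*$ be a worst-case scenario. By (2), the nodes of some part contribute at least $U/\rho$ to its shortage. The nodes of this part with a positive contribution form a set $T$ that is tried, and $b(T)-c(S\setminus F^*,T)\ge U/\rho$. □

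## 5. Extensions and outlook

**Set systems:** In a unit instance, regard the neighbourhoods of the demand nodes as hyperedges on $S$. Then $U$ is the largest number of hyperedges contained in a set of $\Gamma$ vertices. Alternatively, assign to each supplier the set of demand nodes that it cannot serve. Then $U$ is the largest size of an intersection of $|S|-\Gamma$ of these sets. Theorems 1 and 4(b) therefore apply to Densest $k$-Subhypergraph with unbounded hyperedge size and to Maximum $k$-Subset Intersection, with repeated sets allowed. Here $n$ is the number of elements plus the number of sets.

**The remaining gap:** Our bounds determine the exponent of the logarithm under Hypothesis 1. They do not exclude a ratio such as $n/(\log n\,\log\log n)$.

**Weaker assumptions:** The reduction uses randomness for the marks and for the demand nodes. We do not know whether the deterministic Almost-ETH suffices. We also do not know whether some ratio $n/(\log n)^{O(1)}$ is NP-hard to achieve.

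**Restricted networks:** Our hard instances are large and allow almost all suppliers to fail. Better guarantees may be possible for sparse networks or for moderate values of $\Gamma$.

## Appendix A: list recovery from derivatives

The following lemma adapts the differential equation argument of Kopparty (2015) and Kalev and Ta-Shma (2022). We include a proof because we need a bound that does not depend on the size of the field.

**Lemma A.1.** *Let $q,h,\kappa$ be positive integers, and let $\mathbb K$ be a field of characteristic $p>\max\{q,2h\}$. Let $X\subseteq\mathbb K$ be finite with $|X|\ge4qh$, and let $J\subseteq X\times\mathbb K^{\kappa+1}$ satisfy $|J|<\binom{q+\kappa+2}{\kappa+2}$. Then at most $2q|J|/|X|$ polynomials $g\in\mathbb K[u]$ of degree at most $2h$ satisfy*
$$\big(u,g(u),g'(u),\dots,g^{(\kappa)}(u)\big)\in J\qquad\text{for all }u\in X.\tag{A.1}$$

**Proof.** By counting coefficients, there is a nonzero polynomial $Q_0(u,y_0,\dots,y_\kappa)$ of total degree at most $q$ that vanishes on $J$. As long as $Q_i$ involves a $y$-variable, let $y_{j_i}$ be the one of largest index and put $Q_{i+1}=\partial Q_i/\partial y_{j_i}$. Since $p>q$, all these polynomials are nonzero. After at most $q$ steps the sequence ends with a polynomial in $u$ alone.

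Let $g$ satisfy (A.1), and write $Q_i[g]=Q_i(u,g,g',\dots,g^{(\kappa)})$. This polynomial has degree at most $2qh\le|X|/2$. As $Q_0[g]$ vanishes on $X$, it is zero. The last member of the sequence remains nonzero. So there is an index $i=i(g)<q$ with
$$Q_i[g]=0\qquad\text{and}\qquad Q_{i+1}[g]\ne0.$$
Call $u_0\in X$ *regular* for $g$ if $Q_{i+1}[g](u_0)\ne0$. At least $|X|/2$ points are regular for $g$.

We claim that $g$ is determined by $i(g)$ and by its tuple (A.1) at a regular point $u_0$. Suppose that $\tilde g\ne g$ has the same index $i$ and the same tuple at $u_0$. Let $\omega$ be the order of vanishing of $\psi=\tilde g-g$ at $u_0$. Since $\omega\le2h<p$, we have $\omega>\kappa$, and $\psi^{(j)}$ has order exactly $\omega-j$ for $j\le\kappa$. Expand $Q_i[g+\psi]-Q_i[g]$ in the derivatives of $\psi$.

- The term $Q_{i+1}[g]\,\psi^{(j_i)}$ has order exactly $\omega-j_i\ge1$ at $u_0$.
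- The other linear terms involve lower derivatives of $\psi$, so they have larger order.
- The nonlinear terms have order at least $2(\omega-j_i)$.

Thus $Q_i[\tilde g]\ne Q_i[g]$, although both are zero. This proves the claim.

The pairs $(g,u_0)$ with $u_0$ regular for $g$ therefore inject into $\{0,\dots,q-1\}\times J$. Each $g$ occurs in at least $|X|/2$ pairs, which gives the bound. □
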